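# Optimizing Ambiguity Budgets for All Weights at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the ambiguity set of a Robust MDP (RMDP) can be when its shape is chosen after seeing the data. Weighted norm balls can be aligned with the value function, but that function is estimated from the same samples that must certify the ball. This calls for a budget that holds for all weights simultaneously. We show that there is a smallest such budget, up to an absolute constant, among the rules that treat states symmetrically and are monotone in the counts. Optimality holds for every transition distribution, on all but a $\delta$ fraction of datasets, and for every weight vector at once. The budget comes from one explicit convex set, which does not depend on the number of unobserved states and has nearly the smallest span in every direction. With sparse data, this span can be $O(n^{-1/2})$ while the intersection of the standard confidence sets has constant span.

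## 1 Introduction

RMDPs turn confidence sets for transition probabilities into high-confidence guarantees on the return of a policy. Behzadian et al. (2021) showed that the loss of this method is controlled by the *span* of each set along the value function. They reduced the span by tuning the weights of $L_1$ and $L_\infty$ balls. Their frequentist guarantees are stated for weights that are independent of the samples, so they recommend a separate dataset for tuning.

Suppose instead that a concentration inequality holds for all weights on a single event. We may then tune the weights on the data, retune them in each Bellman update, and reuse the data when the rewards change. We may even intersect all the balls, which removes the need to choose weights. This leads to our question: *what is the smallest budget that is valid for all weights at once?* It is not clear that there is one. The $L_1$ ball suits dense directions, a box suits sparse ones, and improving one direction might require giving up another.

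Our main result is that, up to a constant factor, no such trade-off exists among symmetric, monotone rules. We construct one budget from the transition counts and prove that it is valid. We then prove that, with high probability under any true distribution, every such rule outputs at least a constant multiple of it for every weight vector. There are no logarithmic gaps, and the sample may be much smaller than the state space.

Section 2 gives the setting and prior work. Section 3 states the two main theorems, Section 4 applies them to RMDPs, and Section 5 compares the budget with known bounds. The proofs are in Appendix A.

*Notation*: Inequalities and absolute values of vectors are elementwise, and $e_i$ is a unit vector. For $w\ge0$, let $\|x\|_{1,w}=\sum_iw_i|x_i|$. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ when this holds in both directions. Throughout, $0<\delta\le1/10$ and $L=\log(1/\delta)$.

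## 2 Framework and Related Work

Consider an MDP with $S\ge2$ states, $A$ actions, discount factor $\gamma$, and true transition function $P^\star$. Let $\rho(\pi,P)$ be the return of a policy $\pi$. Given convex sets $\mathcal P_{s,a}$ in the simplex $\Delta^S$, the RMDP computes $\hat\rho=\max_\pi\min_P\rho(\pi,P)$, a policy $\hat\pi$, and a value function $\hat v$ (Iyengar, 2005). Let $\hat z_{s,a}=r_{s,a}+\gamma\hat v$. The span of a set along $z$ is
$$\beta_z(\mathcal P)=\max\{(p_1-p_2)^\top z: p_1,p_2\in\mathcal P\}.$$

Until Section 4, we fix one state and action. We observe $n$ independent transitions from $p\in\Delta^S$, with counts $N\in\mathbb N^S$.

**Budget rules.** A *rule* assigns a number $\psi(w,N)\in[0,\infty]$ to each $w\ge0$ and each count vector $N$. We measure budgets in counts, so the radius in probability is $\psi/n$. A rule is *valid* if, for all $n$ and $p$,
$$\mathbb P\big[\|N-np\|_{1,w}\le\psi(w,N)\text{ for all }w\ge0\big]\ge1-\delta .$$
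It is *regular* if it has two properties:

- *Symmetry*: $\psi(\sigma w,\sigma N)=\psi(w,N)$ for each permutation $\sigma$ of the states.
- *Monotonicity*: $\psi(w,N')\le\psi(w,N)$ whenever $N'\le N$.

Monotonicity still lets $\psi/n$ shrink with more data. The $L_1$ bounds of Weissman et al. (2003) and Cohen et al. (2020) give regular rules, as do empirical Bernstein boxes.

A rule defines the ambiguity set
$$\mathcal P_\psi(N)=\{q\in\Delta^S:\|N-nq\|_{1,w}\le\psi(w,N)\text{ for all }w\ge0\}.$$
Using $L_1$ weights loses no generality. Every weighted $L_q$ ball, including $q=\infty$, is an intersection of weighted $L_1$ balls.

**Prior bounds.** The weighted $L_1$ inequality of Behzadian et al. (2021, Theorem 6.2) bounds the failure probability at radius $\varepsilon$ by a sum that includes the term $2^S\exp(-n\varepsilon^2/(2\|w\|_\infty^2))$. Its ball therefore always contains the unweighted ball of Weissman et al. Reusing the data is safe for that inequality, but the weights cannot make the set smaller.

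The closest work gives empirical bounds for one unweighted norm at a time. Cohen et al. (2020) prove an $L_1$ bound that is optimal up to constants. Kontorovich and Painsky (2024) and Cohen et al. (2026) prove $L_\infty$ bounds. Painsky (2022) bounds the $r$-norms of the unobserved probabilities by quantities that do not depend on the sample. Malloy et al. (2021) minimize average volume, which does not control span. We know of no earlier set that is optimal for all weighted norms together.

We borrow several ideas. Logarithms that depend on a state's rank come from Cohen and Kontorovich (2023). Bounds on sorted errors are familiar from the analysis of Slope (Bellec et al., 2018). Estimating unobserved moments from repeated observations goes back to Good (1953). Competing with label-symmetric procedures follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016).

## 3 The Smallest Budget

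This section constructs the budget and states that it is valid and optimal. For $t>0$, let
$$M(t)=\#\{i:N_i\ge t\},\qquad V_i=\min\{N_i,\,n-N_i\}.$$
We define three convex sets of error vectors $x\in\mathbb R_+^S$.

The first set accounts for fluctuations of the observed counts. The set $\mathcal R(N)$ consists of all $x\le N$ such that
$$\sum_{i:\,N_i\ge N_l}\big(e^{x_i^2/N_i}-1\big)\le M(N_l/2)-1\qquad\text{for each }l\text{ with }N_l\ge1. \tag{1}$$
A state pays for multiplicity only against states that were observed at least half as often, and the states share this allowance.

The second set accounts for states that were observed far too rarely, or never:
$$\mathcal G(N)=\Big\{x\ge0:\ \sum_ix_i^j\le j!\,\big(M(j)+L\big)\text{ for all integers }j\ge1\Big\}.$$
Many hidden states with sizable probabilities would have produced repeated observations elsewhere. The constraint for $j$ expresses this for $j$-fold repeats.

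The third set accounts for the confidence level:
$$\mathcal T(N)=\Big\{x\ge0:\ x_i\le\sqrt{V_iu_i}+u_i\text{ for all }i,\text{ for some }u\ge0\text{ with }\sum_iu_i\le L\Big\}.$$

Our budget is the support function of their sum:
$$\mathcal U(N)=\mathcal R(N)+\mathcal G(N)+\mathcal T(N),\qquad \Psi(w,N)=\max_{x\in\mathcal U(N)}w^\top x .$$

**Theorem 3.1 (Validity).** *There is an absolute constant $C$ such that, for all $n$ and $p$,*
$$\mathbb P\big[\,|N-np|\in C\,\mathcal U(N)\,\big]\ge1-\delta .$$
*In particular, the rule $C\Psi$ is valid.*

The rule $\Psi$ is symmetric. To obtain a monotone rule, let $\Psi^\uparrow(w,N)=\max_{N'\le N}\Psi(w,N')$. Then $C\Psi^\uparrow$ is valid and regular. The next theorem shows that it is the smallest such rule, up to a constant.

**Theorem 3.2 (Optimality).** *There is an absolute constant $c>0$ with the following property. For every $p$ and every $n\ge L$, there is an event of probability at least $1-\delta$ on which every valid regular rule $\psi$ satisfies*
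$$\psi(w,N)\ \ge\ c\,\Psi^\uparrow(w,N)\ \ge\ c\,\Psi(w,N)\qquad\text{for all }w\ge0 .$$

The proofs are in Appendices A.2 and A.3. The event in Theorem 3.2 depends on neither $\psi$ nor $w$, and the competing rule may be designed with knowledge of $p$. The proof builds other sampling experiments whose outcomes can be relabeled to lie below $N$. A regular rule must cover their errors when it sees $N$, and these errors fill a constant multiple of $\mathcal U(N)$.

**Remark 3.3 (Irregular rules).** If $\psi$ is any valid rule, then $\max_{\sigma,\,N'\le N}\psi(\sigma w,\sigma N')$ is valid and regular. So every valid rule is at least $c\Psi(w,N)$ on some relabeled subsample. On the sample itself, an irregular rule can be smaller. Examples are a bound tailored to one direction fixed in advance, and the Good–Turing bound on the missing mass, which is not monotone. We do not claim to dominate such bounds, or Bayesian constructions tailored to one value function (Lobo et al., 2023).

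## 4 Minimizing Spans in All Directions

We now return to RMDPs. Each state and action has a fixed number $n\ge1$ of independent samples and its own counts $N$. Replace $\delta$ by $\delta/(SA)$ in the definitions of $L$ and of validity, and let
$$\hat{\mathcal P}_{s,a}=\mathcal P_{C\Psi}(N)=\{q\in\Delta^S:|N-nq|\in C\,\mathcal U(N)\}.$$

**Theorem 4.1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For all reward functions simultaneously,*
$$\hat\rho\le\rho(\hat\pi,P^\star)\le\max_\pi\rho(\pi,P^\star)\le\hat\rho+\frac1{1-\gamma}\max_{s,a}\beta_{\hat z_{s,a}}(\hat{\mathcal P}_{s,a}).$$
*Moreover, $\beta_z(\hat{\mathcal P}_{s,a})\le\frac{2C}{n}\min_{\eta\in\mathbb R}\Psi(|z-\eta\mathbf 1|,N)$ for every $z$.*

*(b) Let $\kappa=C/c$. For each state and action with $n\ge L$, and each valid regular rule $\psi$,*
$$\hat{\mathcal P}_{s,a}\subseteq\mathcal P_{\kappa\psi}(N)\qquad\text{and}\qquad\beta_z(\hat{\mathcal P}_{s,a})\le\kappa\,\beta_z(\mathcal P_\psi(N))\quad\text{for all }z\in\mathbb R^S.$$

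The proof is in Appendix A.4. Part (a) follows the span analysis of Behzadian et al. (2021). Part (b) is the new conclusion. The set $\mathcal P_\psi(N)$ lies inside every weighted ball that $\psi$ certifies. Hence no tuning of the weights of a regular rule beats our span by more than a constant factor.

The Bellman update over $\hat{\mathcal P}_{s,a}$ is a convex program with $O(S)$ variables. Only $O(\log(n+L))$ constraints of $\mathcal G$ are needed. Indeed, the constraint for $j_1=\lceil\log(n+L)\rceil$ gives $\|x\|_{j_1}\le ej_1$, which implies the constraints for all $j\ge e^2j_1$.

## 5 Comparison with Prior Bounds

The following estimates make the budget explicit. Let $g_j=j\,(M(j)+L)^{1/j}$. Let $\varphi_i=\min\{N_i,\sqrt{N_i\log M(N_i/2)}\}$ for observed states, and $\varphi_i=0$ otherwise.

**Proposition 5.1.** *For all $w\ge0$,*
$$\Psi(w,N)\le\sum_iw_i\varphi_i+\min_{j\ge1}g_j\|w\|_{j/(j-1)}+\Big(L\sum_iw_i^2V_i\Big)^{1/2}+L\|w\|_\infty .$$
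*In addition,*
$$\Psi(e_i,N)\asymp\varphi_i+\min_{j\ge1}g_j+\sqrt{LV_i}+L,\qquad\Psi(\mathbf 1,N)\lesssim\sum_i\sqrt{N_i}+\sqrt{nL}+L .$$

The last estimate recovers the $L_1$ bound of Cohen et al. (2020). The one before it gives simultaneous confidence intervals, each of which is optimal in the sense of Theorem 3.2. The next two examples show that intersecting known sets does not achieve our span.

**Example 5.2 (Sparse data).** Let $p$ be uniform on $S=n^2$ states, with $n\ge L$. With probability at least $1/2$, no state is observed twice. Let $z$ be the indicator of $n$ unobserved states. Let $q$ be uniform on these states and the $n$ observed ones.

The error $|N-nq|$ is $1/2$ on $2n$ coordinates and zero elsewhere. Thus $q$ lies in the $L_1$ and $L_\infty$ balls cited above, in the Bernstein box, and in the relative-entropy ball of radius $S/n$. It also satisfies the Good–Turing upper bound on the missing mass. The intersection of all these sets has span at least $1/2$ along $z$.

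In contrast, $M(2)=0$, and Proposition 5.1 with $j=2$ shows that our span is $O(\sqrt{L/n})$.

**Example 5.3 (Dense data).** Let all counts equal $t\ge\log S$. Let $z$ be the indicator of $k=\lceil S/\log S\rceil\ge L$ states, with $S$ large. Move a small multiple of $\sqrt{t\log S}$ counts to each of these states from $k$ others. The result stays in the Bernstein box, the $L_1$ balls, and the relative-entropy ball. Their intersection has span at least of order $k\sqrt{t\log S}/n$.

Jensen's inequality in (1), together with $j=\lceil\log(2eS/k)\rceil$ in $\mathcal G$, shows that our span is $O(k\sqrt{t\log\log S}/n)$.

## 6 Conclusion

When the weights may depend on the data, there is a smallest symmetric, monotone budget up to a constant factor. It defines one convex ambiguity set whose span is nearly minimal along every value function. Our results concern the order of the budget: we have not optimized the constants, and we report no experiments. Calibrating the constant for practical use and finding a combinatorial Bellman update remain open.

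## References

- Behzadian, B., Russel, R. H., Petrik, M., and Ho, C. P. (2021). Optimizing percentile criterion using robust MDPs. *AISTATS*. arXiv:1910.10786.
- Bellec, P., Lecué, G., and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*.
- Cohen, D., and Kontorovich, A. (2023). Local Glivenko–Cantelli. *COLT*.
- Cohen, D., Kontorovich, A., and Livshitz, Y. (2026). Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509.
- Cohen, D., Kontorovich, A., and Wolfer, G. (2020). Learning discrete distributions with infinite support. *NeurIPS*. arXiv:2004.12680.
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Kontorovich, A., and Painsky, A. (2024). Distribution estimation under the infinity norm. arXiv:2402.08422.
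- Lobo, E., Cousins, C., Zick, Y., and Petrik, M. (2023). Percentile criterion optimization in offline reinforcement learning. *NeurIPS*. arXiv:2404.05055.
- Malloy, M., Tripathy, A., and Nowak, R. (2021). Optimal confidence sets for the multinomial parameter. *ISIT*.
- Orlitsky, A., and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.
- Painsky, A. (2022). Confidence intervals for unobserved events. arXiv:2211.03052.
- Valiant, G., and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report.

## A Technical Results and Proofs

Throughout, $\lambda_i=np_i$ and $F(t)=\sum_i\mathbb P[\mathrm{Poi}(\lambda_i)\ge t]$.

### A.1 Auxiliary Results

**Lemma A.1.** *Suppose that the counts are independent with $N_i\sim\mathrm{Poi}(\lambda_i)$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, for all $t>0$,*
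$$F(t)\le32(M(t)+\ell),\qquad M(t)\le32(F(t)+\ell).$$

*Proof.* It suffices to consider integers $t$. For $k\ge0$, let $f_k=16\ell2^k$, and let $t_k$ be the smallest positive integer with $F(t_k)<f_k$. By Chernoff's bounds, each of the inequalities $M(t_k)\le2f_k$ and, if $t_k>1$, $M(t_k-1)\ge f_k/2$ fails with probability at most $e^{-f_k/8}$. These probabilities sum to at most $e^{-\ell}$.

Suppose that all the inequalities hold. If $f_k\le F(t)<f_{k+1}$, then $t_{k+1}\le t<t_k$, so $F(t)/4\le M(t)\le4F(t)$. If $F(t)<f_0$, then $M(t)\le32\ell$. ∎

**Lemma A.2.** *The states with $p_i\le1/2$ can be split into at most three groups, each of mass at most $1/2$. For an event that depends on the counts of one group, the multinomial probability is at most an absolute constant times the probability under independent $\mathrm{Poi}(\lambda_i)$ counts.*

*Proof.* Take a maximal initial segment of mass at most $1/2$, then the next state alone, and then the rest. For a group of mass $m$ and an outcome with total $k$, the ratio of the two probabilities is
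$$\mathbb P[\mathrm{Poi}(n(1-m))=n-k]\,/\,\mathbb P[\mathrm{Poi}(n)=n].$$
Since $m\le1/2$, Stirling's formula bounds this ratio by an absolute constant. ∎

### A.2 Proof of Theorem 3.1

Let $d=|N-np|$, and let $\ell=L+O(1)$ with a sufficiently large additive constant. Fix a group from Lemma A.2 and treat its counts as independent Poisson variables. In Steps 1–4, sums, $M$, and $F$ refer to this group. Using the full $M$ only enlarges $\mathcal R$ and $\mathcal G$. We use three events, each failing with probability at most $e^{-\ell}$. The first is that of Lemma A.1.

**Step 1: counts that are too low.** Order the states so that $\lambda_i$ is non-increasing. Let
$$y_i=\lambda_i\mathbf 1\{N_i<\lambda_i/2\},\qquad a_i=\lambda_ie^{-\lambda_i/16}.$$
On the states with $N_i<\lambda_i/2$, we have $d_i\le y_i$. Because $\mathbb P[N_i<\lambda_i/2]\le e^{-\lambda_i/8}$,
$$\mathbb E\,e^{y_i/16}\le1+(e^{\lambda_i/16}-1)e^{-\lambda_i/8}\le e^{a_i/16}.$$
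By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell}$,
$$\sum_{i\le m}y_i\le\sum_{i\le m}a_i+16\ell\qquad\text{for all }m.$$

Remove a total mass of $16\ell$ from the earliest coordinates of $y$, or all of $y$ if it has less. The removed part lies in a constant multiple of $\mathcal T$. The partial sums of the remainder $y'$ are at most those of $a$. Summation by parts gives, for every $j\ge1$,
$$\sum_i(y_i')^j\le\sum_iy_i'\lambda_i^{j-1}\le\sum_i\lambda_i^je^{-\lambda_i/16}=16^jj!\sum_i\mathbb P[\mathrm{Poi}(\lambda_i/16)=j]\le16^jj!\,F(j).$$
By Lemma A.1, $y'$ lies in a constant multiple of $\mathcal G$.

**Step 2: a moment bound for the other counts.** Let $I=\{i:N_i\ge\lambda_i/2,\ N_i\ge1\}$. States outside $I$ that were not handled in Step 1 have $d_i=0$. For $i\in I$, we have $d_i\le N_i$. Put $u_i=d_i^2/N_i\le N_i$. We claim that, for integers $t\ge1$,
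$$\mathbb E\big[e^{u_i/10};\ i\in I,\ N_i\ge t\big]\lesssim\mathbb P[N_i\ge t/2]. \tag{2}$$

Suppose first that $\lambda_i\ge t/2$. The right side is then bounded below by an absolute constant. The left side is bounded above, because Chernoff's bounds give $\mathbb P[i\in I,\,u_i\ge s]\le2e^{-s/4}$.

Now suppose that $\lambda_i<t/2$. For $k\ge t$,
$$\frac{\mathbb P[N_i=k]}{\mathbb P[N_i=\lceil k/2\rceil]}=\prod_{r=\lceil k/2\rceil+1}^k\frac{\lambda_i}r\le\Big(\frac23\Big)^{k/4-1}\le\frac32e^{-k/10}.$$
Here every factor is at most one, and those with $r\ge3k/4$ are at most $2/3$. Multiplying by $e^{k/10}\,\mathbb P[N_i=\lceil k/2\rceil]$ and summing over $k\ge t$ proves (2).

**Step 3: removing the largest errors.** For $k\ge0$, let $f_k=2^k\ell$. Let $I_k$ contain those $i\in I$ for which $k$ is the smallest index with $F(N_i/2)\le f_k$. Membership depends only on $N_i$.

Apply (2) and Lemma A.1 at the smallest positive integer $t$ with $F(t/2)\le f_k$. For a sufficiently large absolute multiple $b_k$ of $f_k$, we obtain
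$$\sum_i\mathbb E[e^{u_i/10};\,i\in I_k]\le b_k/e^2,\qquad|I_k|\le b_k/e^2 .$$

Consider finitely supported integer sequences $r$ with $0\le r_k\le b_k/e^2$, and put $h(r)=\sum_kr_k\log(b_k/r_k)$. Let $Z_r$ be the sum of $\exp(\sum_k\sum_{i\in B_k}u_i/10)$ over all choices of $B_k\subseteq I_k$ with $|B_k|=r_k$. The sets $B_k$ are disjoint, so independence gives
$$\mathbb EZ_r\le\prod_k\frac{(b_k/e^2)^{r_k}}{r_k!}\le e^{h(r)}.$$
Also, $\sum_{1\le s\le b/e^2}(s/b)^s\le b^{-1}\sum_{s\ge1}se^{-2(s-1)}\le2/b$. Therefore $\sum_re^{-h(r)}\le\prod_k(1+2/b_k)\le e$. Apply Markov's inequality to $\sum_re^{-2h(r)}Z_r$. With probability at least $1-e^{-\ell}$, every choice satisfies
$$\sum_k\sum_{i\in B_k}u_i/10\le2h(r)+\ell+1. \tag{3}$$

Sort the values in each $I_k$ as $u_{(1)}\ge u_{(2)}\ge\cdots$. Let $r_k$ be the largest $s$ with $u_{(s)}>40\log(b_k/s)$, or zero if there is none. Let $B_k$ index the $r_k$ largest values. The left side of (3) is then at least $4h(r)$, so
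$$\sum_k\sum_{i\in B_k}u_i\le20(\ell+1).$$
The remaining values satisfy
$$\sum_{i\in I_k\setminus B_k}e^{u_i/80}\le\sum_{1\le s\le b_k}\sqrt{b_k/s}\le2b_k. \tag{4}$$

**Step 4: assigning the errors.** Let $I'$ be the union of all $B_k$ and of $I_0,\dots,I_8$. By Step 3, $\sum_{i\in I'}u_i\lesssim L$. Let $I''=I\setminus I'$.

If $l\in I''\cap I_k$, then $F(N_l/2)>f_k/2$ and $k>8$. Lemma A.1 gives $M(N_l/2)-1\ge f_k/128$. States of $I''$ with $N_i\ge N_l$ lie in blocks of index at most $k$. Hence (4) gives
$$\sum_{i\in I'':\,N_i\ge N_l}e^{u_i/80}\le4b_k\lesssim M(N_l/2)-1 .$$
We will repeatedly use the convexity bound
$$e^{\theta u}-1\le\theta(e^u-1),\qquad0\le\theta\le1. \tag{5}$$
It shows that a small constant multiple of $d\mathbf 1_{I''}$ satisfies (1) for $l\in I''$. For any other $l$, compare with the state in $I''$ that has the smallest count at least $N_l$. If there is none, the sum in (1) is zero. Thus $d\mathbf 1_{I''}$ lies in a constant multiple of $\mathcal R$.

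**Step 5: the multinomial sample.** By Lemma A.2, Steps 1–4 hold for all groups except with probability $O(e^{-\ell})$. For $i\in I'$, the bound $\lambda_i\le n/2$ implies $N_i\le V_i+2d_i$. Since $d_i^2=N_iu_i$, it follows that $d_i\le\sqrt{V_iu_i}+2u_i$. Thus $d\mathbf 1_{I'}$ lies in a constant multiple of $\mathcal T$.

At most one state has $p_i>1/2$. For this state, Bernstein's inequality gives $d_i\le\sqrt{2v\ell}+\ell$ except with probability $2e^{-\ell}$, where $v=np_i(1-p_i)\le V_i+d_i$. Hence $d_i\lesssim\sqrt{V_iL}+L$.

We have bounded $d$ by a bounded number of vectors in constant multiples of $\mathcal R$, $\mathcal G$, and $\mathcal T$. These sets are convex and closed downward in $\mathbb R_+^S$. The choice of $\ell$ makes the total failure probability at most $\delta$. ∎

### A.3 Proof of Theorem 3.2

Sum Lemma A.1 over the groups of Lemma A.2. A state with $p_i>1/2$ contributes at most one to $F$ and to $M$. So there is an absolute integer $K$ such that, with probability at least $1-\delta$,
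$$F(t)\le K(M(t)+L),\qquad M(t)\le K(F(t)+L)\qquad\text{for all }t>0. \tag{6}$$
This is the event in the theorem. Fix $N$ satisfying (6), and label the states so that $N_1\ge\dots\ge N_S$. Fix a valid regular rule $\psi$, and let
$$\mathcal B=\{x\ge0:w^\top x\le\psi(w,N)\text{ for all }w\ge0\}.$$
This set is convex, is closed downward, and contains zero. Call $x$ *covered* if an absolute positive multiple of $x$ lies in $\mathcal B$. A sum of boundedly many covered vectors is covered. We must show that $\mathcal U(N')$ is covered for every $N'\le N$.

#### Auxiliary experiments

For nonzero rates $\mu\in\mathbb R_+^S$, let $\Lambda=\sum_a\mu_a$, and let $Y_a\sim\mathrm{Poi}(\mu_a)$ be independent. Write $|Y|=\sum_aY_a$, and define the error vector
$$\xi=\big|\,Y-|Y|\,\mu/\Lambda\,\big| .$$
Say that $Y$ is *certified for $\mu$* if $w^\top\xi\le\psi(w,Y)$ for all $w\ge0$. Given its total, $Y$ is multinomial, so it is certified with probability at least $1-\delta$. Regularity gives the basic implication
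$$Y\text{ is certified and }\sigma Y\le N\quad\Longrightarrow\quad\sigma\xi\in\mathcal B. \tag{7}$$

Let $j_*$ be the smallest positive integer with $M(j_*)\le L$. Call $\mu$ *feasible* if
$$\sum_a\mathbb P[Y_a\ge j]\le\frac{M(j)}{200}\ \text{ for }1\le j<j_*,\qquad\mathbb P[\max_aY_a<j_*]\ge e^{-L/20}.$$
Let $\mathbb Q$ be the law of $Y$ conditioned on $\max_aY_a<j_*$. Under $\mathbb Q$, the coordinates remain independent and become stochastically smaller. Moreover, $\mathbb Q\le e^{L/20}\mathbb P$.

Call $Y$ *light* if, for each $j\ge1$, at most $M(j)/2$ of its coordinates are at least $j$.

**Lemma A.3.** *Let $\mu$ be feasible. Then $\mathbb Q[Y\text{ is light}]\ge0.97$.*

*Furthermore, let $y\ge0$ be supported on $J$. Suppose that each outcome $Y$ is given a subset $J(Y)\subseteq J$ and an injective map $i\mapsto a(i)$ on it, such that*
$$Y_{a(i)}\le N_i,\qquad\xi_{a(i)}\ge y_i .$$
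*If $\mathbb Q[i\in J(Y)]\ge1/2$ for each $i\in J$, then $y/6\in\mathcal B$.*

*Proof.* For $j<j_*$, let $m=\lfloor M(j)/2\rfloor+1$. The probability that at least $m$ coordinates reach $j$ is at most
$$(M(j)/200)^m/m!\le(e/100)^m.$$
For each $m$, only the smallest corresponding $j$ matters. Summing over $m$ proves the first claim.

The $\mathbb Q$-probability of not being certified is at most $\delta^{0.95}<0.12$. Thus $Y$ is light and certified with probability at least $0.85$.

Take such a $Y$, and let $J'$ be the odd members of $J(Y)$, or the even members. Move coordinate $a(i)$ to position $i$ for each $i\in J'$. For each $j\ge1$, at least $\lfloor M(j)/2\rfloor$ positions outside $J'$ have $N_i\ge j$. Since $Y$ is light, matching the remaining coordinates in sorted order yields $\sigma Y\le N$. By (7), $y\mathbf 1_{J'}\in\mathcal B$.

Average over the two parities and over $Y$, using the zero vector for all other outcomes. Coordinate $i$ of the average is at least $(0.5-0.15)y_i/2\ge y_i/6$. ∎

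We also need a way to obtain feasible rates from the true ones. Put $H=400K$. The rates $\mu$ are feasible whenever
$$\max_a\mu_a\le j_*/2,\qquad\#\{a:\mu_a>s\}\le\#\{i:\lambda_i>s\}/H\ \text{ for all }s\ge0. \tag{8}$$
Indeed, the second condition gives $\sum_a\mathbb P[Y_a\ge j]\le F(j)/H$. By (6), this is at most $M(j)/200$ for $j<j_*$, and at most $L/200$ for $j=j_*$. Markov's inequality gives $\mathbb P[Y_a\ge j_*]\le1/2$. Hence $\mathbb P[\max_aY_a<j_*]\ge e^{-L/100}$.

One vector satisfying (8) is obtained by sorting $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ and setting
$$\mu^\circ_a=\min\{\lambda_{(aH)},\,j_*/2\}\quad\text{for }a\le S/H,$$
with zeros elsewhere. We will use the following elementary fact. For a non-increasing sequence $\phi_r\in[0,1]$ on an interval of ranks,
$$\sum_{r:\,H\mid r}\phi_r\ge\frac1H\sum_r\phi_r-1. \tag{9}$$
This holds because each multiple of $H$ dominates the next $H-1$ terms, and fewer than $H$ terms precede the first multiple.

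#### Small vectors

**Lemma A.4.** *Every $x\ge0$ with $\|x\|_1\lesssim L$ is covered.*

*Proof.* Let $m=\lceil L/2\rceil\le n$. Choose counts $Y\le N$ with total $m$, and let $q=Y/m$. For any state $l$, a sample of size $m$ from $(3q+e_l)/4$ has counts exactly $Y$ with probability at least
$$(3/4)^m\,m!/m^m\ge(3/4)^me^{1-m}>\delta .$$
Validity therefore forces $\psi$ to cover the error of this outcome. By monotonicity, $m|q-e_l|/4\in\mathcal B$.

For a given $i$, choose $l=i$ if $q_i\le1/2$, and $l\ne i$ otherwise. This shows that $(L/16)e_i\in\mathcal B$. Convexity completes the proof. ∎

#### The set $\mathcal G$

**Lemma A.5.** *Every $x\in\mathcal G(N)$ is covered.*

*Proof.* If $S<8$, then $\|x\|_1\le S+L\lesssim L$ and Lemma A.4 applies. Otherwise, split $x$ into 16 parts, so that we may assume its support $J$ has size at most $S/8$. Let $y=x/3200$. By Lemma A.4, we may assume that $\|y\|_1>20L$. The constraint for $j=1$ then implies $L\le M(1)\le S$.

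Give each $i\in J$ its own pool of $\lceil e^{y_i}\rceil$ coordinates, all with rate $y_i$. Put $T_j(y)=\sum_{k\ge j}y^k/k!$. The following inequalities are immediate from the series:
$$\mathbb P[\mathrm{Poi}(y)\ge j]\le-\log\mathbb P[\mathrm{Poi}(y)<j]\le T_j(y),\qquad e^yT_j(y)\le T_j(2y).$$
Since $x\in\mathcal G(N)$ and $M$ is non-increasing,
$$\sum_{i\in J}\lceil e^{y_i}\rceil T_j(y_i)\le2\sum_{k\ge j}1600^{-k}(M(k)+L)\le\frac{M(j)+L}{400}.$$
The pools use at most $2|J|+\sum_iT_1(y_i)\le S$ coordinates, so they fit. The last two displays also show that the rates are feasible.

Under $\mathbb Q$, each pool contains a zero count with probability at least $1-1/e$. Since $\Lambda>20L$,
$$\mathbb Q[\,|Y|<\Lambda/2\,]\le e^{L/20-\Lambda/8}<0.01 .$$
When $|Y|\ge\Lambda/2$, a zero count in pool $i$ has error at least $y_i/2$. Apply Lemma A.3. ∎

#### The set $\mathcal R$

**Lemma A.6.** *There is an absolute constant $C_0$ with the following property. For $i\in J$, let $1\le t_i\le N_i$ be integers, let $0\le u_i\le t_i$, and put $m_i=M(t_i/2)$. Suppose that*
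$$m_l\ge C_0L,\qquad\sum_{i\in J:\,t_i\ge t_l}e^{u_i}\le3m_l\qquad\text{for all }l\in J.$$
*Then the vector with entries $\sqrt{t_iu_i}$ on $J$ is covered.*

*Proof.* We begin with a Poisson estimate. Let $h\ge1$ be an integer, $\nu=h/40$, $0\le u\le2h$, and $X\sim\mathrm{Poi}(\nu)$. Then
$$\mathbb P[X\le\nu]\gtrsim1,\qquad\mathbb P\big[\nu+\sqrt{\nu u/2}\le X\le h\big]\gtrsim e^{-u}. \tag{10}$$
The first probability is positive and tends to $1/2$ as $h\to\infty$. For the second, consider the $\lfloor\sqrt\nu\rfloor+1$ consecutive integers $k$ starting at $\lceil\nu+\sqrt{\nu u/2}\rceil$. They are at most $h$. Stirling's formula gives
$$\mathbb P[X=k]\ge\frac{e^{-(k-\nu)^2/\nu}}{e\sqrt k}\gtrsim\frac{e^{-u}}{\sqrt\nu}.$$
Summing proves (10). Choose an absolute $C_1\ge1$ such that, among $\lceil C_1e^u\rceil$ independent copies, each event in (10) occurs at least once with probability at least $3/4$. Put $D=\lceil224\,C_1KH\rceil$ and $C_0=3D$.

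List $J$ in order of decreasing $t_i$, and split the list into $D$ residue classes. Replace $u_i$ by $u_i/D$. These changes cost only a constant factor. Each class has at most $3m_l/D+1\le4m_l/D$ members with $t_i\ge t_l$. By (5), we may therefore assume that
$$\sum_{i\in J:\,t_i\ge t_l}e^{u_i}\le7m_l/D\qquad\text{for all }l\in J. \tag{11}$$

Let $h_i=\lceil t_i/2\rceil$. Then $m_i=M(h_i)$, $h_i<j_*$, and $h_i\le N_i$. By (6), $F(h_i)\ge m_i/(2K)$. Thus every $i\in J$ satisfies at least one of
$$\text{(I)}\quad\#\{a:\lambda_a>h_i/40\}\ge\frac{m_i}{4K},\qquad\qquad\text{(II)}\quad\sum_{a:\,\lambda_a\le h_i/40}\mathbb P[\mathrm{Poi}(\lambda_a)\ge h_i]\ge\frac{m_i}{4K}.$$
We cover the two types separately.

*Type I.* Give $i$ a pool of $\lceil C_1e^{u_i}\rceil$ coordinates with rate $h_i/40$. To check (8), fix $s\ge0$. Among the indices whose rate exceeds $s$, let $l$ have the smallest $t_l$. By (11) and (I),
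$$\#\{a:\mu_a>s\}\le\frac{14C_1m_l}D\le\frac{m_l}{4KH}\le\frac{\#\{a:\lambda_a>s\}}H .$$
The case $s=0$ also shows that the pools fit.

Conditioning on counts below $j_*$ only increases the probabilities in (10). So, with $\mathbb Q$-probability at least $1/2$, pool $i$ contains two counts that are at most $h_i$ and differ by at least $\sqrt{h_iu_i/80}$. They have the same rate, so one of them has an error of at least half this difference. Lemma A.3 applies.

*Type II.* Use the rates $\mu^\circ$. Fix $h=h_l$ for an index $l$ of this type. Let $Z_h$ count the coordinates $a$ with $\lambda_{(aH)}\le h/40$ and $Y_a=h$. For such rates, $\mathbb P[Y_a=h]\ge\frac12\mathbb P[Y_a\ge h]$. By (II) and (9),
$$\mathbb E_{\mathbb Q}Z_h\ge\frac12\Big(\frac{m_l}{4KH}-1\Big)\ge\frac{m_l}{16KH}\ge40 .$$
Chebyshev's inequality gives $Z_h\ge m_l/(32KH)$ with probability at least $0.9$. By (11), this is at least the number of indices with $h_i=h$. We can then assign them distinct coordinates counted by $Z_h$. Different values of $h$ use different coordinates.

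By Markov's inequality, $|Y|\le20\Lambda$ with $\mathbb Q$-probability at least $0.95$. Each assigned coordinate then has error at least $h_i/2\ge\sqrt{t_iu_i}/4$. Lemma A.3 applies again. ∎

#### The set $\mathcal T$

The next lemma is a version of Le Cam's two-point argument.

**Lemma A.7.** *Let $\mu$ be nonzero rates, and let $J$ be a set of states. Suppose that, with probability at least $\frac12e^{-L/20}$, there is a permutation $\sigma$ that fixes each element of $J$ and satisfies $\sigma Y\le N$. Put $v_i=\mu_i(1-\mu_i/\Lambda)$. If $u\ge0$ and $\sum_iu_i\le L$, then the vector with entries $\sqrt{v_iu_i}$ on $J$ is covered.*

*Proof.* If $\Lambda<20L$, use Cauchy–Schwarz and Lemma A.4. Otherwise, put $q=\mu/\Lambda$. Let $\theta_i=\frac1{10}\min\{1,\sqrt{u_i/v_i}\}$ for $i\in J$ with $v_i>0$, and $\theta_i=0$ elsewhere. For signs $s_i\in\{-1,1\}$, define
$$f_i=s_i\theta_i-\sum_aq_as_a\theta_a,\qquad\mu_i'=\mu_i(1+f_i).$$
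Then $|f_i|\le1/5$, and $\mu'$ has total $\Lambda$.

The sum $\sum_iq_if_i^2$ is the variance of $s_i\theta_i$ under $q$. Split this variable into the part on the possible coordinate with $q_i>1/2$ and the rest. The variance is at most twice the sum of their variances, so
$$\sum_i\mu_if_i^2\le4\sum_iv_i\theta_i^2\le L/25 .$$
Under $\mu'$, the second moment of the likelihood ratio of $\mu$ to $\mu'$ is therefore
$$\exp\Big(\sum_i(\mu_i-\mu_i')^2/\mu_i'\Big)\le e^{L/20}.$$
By Cauchy–Schwarz, a sample from $\mu$ fails to be certified for $\mu'$ with probability at most $\delta^{0.475}$. It fails to be certified for $\mu$ with probability at most $\delta$. It has $|Y|<\Lambda/2$ with probability at most $\delta^{2.5}$. For $\delta\le1/10$,
$$\delta^{0.475}+\delta+\delta^{2.5}<\tfrac12\delta^{0.05}.$$

Hence some outcome admits the required permutation, is certified for both rate vectors, and has $|Y|\ge\Lambda/2$. Its two error vectors sum to at least $\mu_i|f_i|/2$ in coordinate $i$. By (7), the vector with entries $\mu_i|f_i|$ on $J$ lies in $4\mathcal B$.

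Average over independent uniform signs. Jensen's inequality gives $\mathbb E|f_i|\ge(1-q_i)\theta_i$, so $(v_i\theta_i)_i\in4\mathcal B$. Finally, $\sqrt{v_iu_i}\le10v_i\theta_i+u_i$ on $J$, and Lemma A.4 covers $u$. ∎

**Lemma A.8.** *Every $x\in\mathcal T(N)$ is covered.*

*Proof.* By Lemma A.4, it suffices to cover $x_i=\sqrt{V_iu_i}$ with $\sum_iu_i\le L$. Let
$$J=\{i:i<C_0L\text{ or }u_i>1\}.$$
Then $1\in J$ and $|J|\le(C_0+1)L$.

Outside $J$, we have $x_i\le\sqrt{N_i}$, and the observed states satisfy $M(N_i/2)\ge i\ge C_0L$. Lemma A.6 covers this part, applied with levels $t_i=N_i$ and all exponents equal to one.

On $J$, take the rates $\mu_i=\varepsilon N_i$, with zeros elsewhere. For a small absolute $\varepsilon$, Markov's inequality gives
$$\mathbb P[Y\le N]\ge(1-\varepsilon)^{|J|}\ge e^{-L/20}.$$
Thus Lemma A.7 applies. Writing $N_J=\sum_{i\in J}N_i$, we have $v_i\ge\frac\varepsilon2\min\{N_i,N_J-N_i\}$. This is at least a constant times $V_i$ for every $i\in J$ other than $1$. The same holds for $i=1$ if $N_J-N_1\ge(n-N_1)/2$.

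It remains to cover $x_1e_1$ when this last inequality fails. In that case, $\sum_{i\ge C_0L}N_i>(n-N_1)/2$. Give coordinate $1$ the rate $N_1/10$, and place the nonzero entries of $\mu^\circ$ on other coordinates. With probability at least $0.9\cdot0.97\,e^{-L/20}$, we have $Y_1\le N_1$ and the rest of $Y$ is light. The rest can then be permuted to lie below $(N_2,\dots,N_S)$. So Lemma A.7 applies to the set $\{1\}$, with
$$v_1\ge\tfrac12\min\{N_1/10,\ \|\mu^\circ\|_1\}.$$

We have $\min\{\lambda,j_*\}\ge\sum_{j\le j_*}\mathbb P[\mathrm{Poi}(\lambda)\ge j]$. Together with (9) and (6), this gives
$$\|\mu^\circ\|_1\ge\frac12\sum_{j:\,M(j)\ge C_0L}\Big(\frac{F(j)}H-1\Big)\gtrsim\sum_{j:\,M(j)\ge C_0L}M(j)\ge\sum_{i\ge C_0L}N_i .$$
Therefore $v_1\gtrsim V_1$, and $x_1e_1$ is covered. ∎

#### Completing the proof

Let $N'\le N$. Then $\mathcal G(N')\subseteq\mathcal G(N)$ and $\mathcal T(N')\subseteq\mathcal T(N)$, and these sets are covered by Lemmas A.5 and A.8.

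Take $x\in\mathcal R(N')$. On its support, put $t_i=N_i'$, $u_i=x_i^2/t_i\le t_i$, and $m_i=M(t_i/2)$. For each $l$ in the support, (1) gives
$$\sum_{i:\,t_i\ge t_l}e^{u_i}\le M(t_l)+m_l\le2m_l .$$
Lemma A.6 covers the coordinates with $m_i\ge C_0L$.

Among the other coordinates, apply the last display to one with the smallest $t_l$. It shows that their $u_i$ sum to at most $2C_0L$. Moreover, $x_i>0$ and (1) imply that some other state has count at least $t_i/2$. Hence $V_i\ge t_i/2$ and $x_i\le\sqrt{2V_iu_i}$. Lemma A.8 covers these coordinates.

Thus $c\,\mathcal U(N')\subseteq\mathcal B$ for an absolute $c>0$ and all $N'\le N$. Taking support functions proves the theorem. ∎

### A.4 Proofs of Results in Sections 4 and 5

*Proof of Theorem 4.1.* By Theorem 3.1 and a union bound, every row of $P^\star$ lies in its ambiguity set with probability at least $1-\delta$. This event does not involve the rewards. On it, $\hat\rho\le\rho(\hat\pi,P^\star)$.

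Let $\beta$ be the maximal span in part (a). For every $s$ and $a$,
$$P^\star(s,a)^\top\hat z_{s,a}\le\min_{q\in\hat{\mathcal P}_{s,a}}q^\top\hat z_{s,a}+\beta\le\hat v_s+\beta .$$
Iterating the Bellman operator of $P^\star$ shows that its optimal value function is at most $\hat v+\beta/(1-\gamma)$. The span bound follows from
$$|(q-N/n)^\top z|\le\|q-N/n\|_{1,\,|z-\eta\mathbf 1|},$$
which holds for all $q\in\Delta^S$ and $\eta\in\mathbb R$.

For part (b), Theorem 3.2 and a union bound give $C\Psi\le\kappa\psi$ in all the stated rows. This proves the inclusion. We may assume $\kappa\ge1$. The map $q\mapsto N/n+(q-N/n)/\kappa$ then sends $\mathcal P_{\kappa\psi}(N)$ into $\mathcal P_\psi(N)$ and divides every span by $\kappa$. ∎

*Proof of Proposition 5.1.* The support function of $\mathcal U$ is the sum of the three support functions. By (1), the largest value of $x_i$ in $\mathcal R$ is exactly $\varphi_i$. Apply Hölder's inequality to $\mathcal G$ and Cauchy–Schwarz to $\mathcal T$ to obtain the first bound.

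The largest value of $x_i$ in $\mathcal G$ is $\min_j(j!(M(j)+L))^{1/j}\asymp\min_jg_j$. In $\mathcal T$, it is $\sqrt{LV_i}+L$. This proves the estimate for $e_i$.

For $w=\mathbf 1$, the sets $\mathcal G$ and $\mathcal T$ contribute at most $M(1)+\sqrt{nL}+2L$. For $x\in\mathcal R$, consider the states with $2^k\le N_i<2^{k+1}$. There are at most $M(2^{k-1})$ of them, and (1) bounds their total $x_i^2/N_i$ by the same number. Cauchy–Schwarz gives
$$\sum_ix_i\le\sum_{k\ge0}2^{(k+1)/2}M(2^{k-1})\lesssim\sum_i\sqrt{N_i}.$$
Since $M(1)\le\sum_i\sqrt{N_i}$, the last estimate follows. ∎
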